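# A Short Elementary Proof of Model Collapse in Linear Reflow

Claude

*Autonomous unpublished manuscript*

Zhu, Wang, Ding, Qu and Zhu state that a linear denoising autoencoder (DAE) retrained on its own outputs collapses at a geometric rate. We give a short, self-contained proof of their theorem. The proof measures the data matrix by a moment over the unit sphere in place of the operator norm. One Gaussian integration by parts then controls a round of training, and one stopping time controls all rounds. No random-matrix theorem, covering argument or union bound is used. The decay bound is unchanged, the noise threshold becomes explicit, and the failure probability improves from $2je^{-n}$ at round $j$ to $e^{-n}$ for the whole trajectory. We also show that the one-step estimate in the original argument is false in general, so the new proof closes a gap as well.

## 1. Introduction

A generative model that is repeatedly trained on its own samples can lose the variability of the original data. This is known as *model collapse* [3, 4]. The Reflow procedure for rectified flows [5] retrains on such samples by design. To study it, Zhu et al. [1, 2] introduced a linear surrogate in which a denoiser $\Phi_j$ is fitted to a data matrix $X_j$ and then generates the next one, $X_{j+1}=\Phi_j(X_j+E_j)$, with Gaussian noise $E_j$. Their main result [1, Theorem 3.2] is that $\|\Phi_j\|$ decays geometrically.

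The only earlier argument we know of is theirs. It invokes a singular-value bound for random matrices in every round, takes a union bound over the rounds, and concludes by induction. Its central step treats the squared operator norms of signal and noise as additive. This omits a cross term, which is the dominant effect of the noise when the signal is large. We therefore ask:

*Is there a way to measure the data in which signal and noise do add, and from which collapse follows directly?*

The squared $L^{16n}$ norm of $v\mapsto\|X_jv\|$ on the unit sphere has this property, where $n$ is the sample size. It is within a factor $3/2$ of $\|X_j\|^2$, and the exponent is large enough for Markov's inequality to give failure probability $e^{-n}$.

**Contributions.**

- **An elementary proof.** We prove the collapse theorem from the definition of the model, using Hölder's inequality, integration by parts and a stopped Markov inequality. The entire argument is in Appendix B.1.
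- **The full statement.** The bound holds for all rounds on a single event, for every data matrix, ambient dimension and hidden width.
- **The role of the cross term.** We show that the original one-step estimate fails, and that a fixed bound on the norm of the noise cannot by itself imply the theorem.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The vector $v$ is uniform on the unit sphere of $\mathbb R^n$ and independent of everything else.

**Gaussian identities.** We use two textbook formulas. The first is integration by parts: for $g\sim\mathcal N(0,\Sigma)$ and a polynomial map $F:\mathbb R^d\to\mathbb R^d$ with Jacobian $DF$,

$$\mathbb E\langle F(g),g\rangle=\mathbb E\operatorname{tr}\big(\Sigma\,DF(g)\big).\tag{1}$$

The second gives the moments of a coordinate of $v$:

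$$\mathbb E\,v_1^{2m}=\prod_{i=0}^{m-1}\frac{2i+1}{2i+n}.\tag{2}$$

This is the ratio $\mathbb E\gamma_1^{2m}/\mathbb E\|\gamma\|^{2m}$ for $\gamma\sim\mathcal N(0,I_n)$, whose length and direction are independent.

## 3. Theoretical Analysis of Collapse in Linear Reflow

We recall the model, state the theorem, and explain why the proof does not iterate the operator norm. Proofs are in Appendix B.

### 3.1. Problem Setup: A Recursively Trained Linear DAE

A linear DAE of width $d'$ is a map $\Phi=W_2W_1$ with $W_1\in\mathbb R^{d'\times d}$ and $W_2\in\mathbb R^{d\times d'}$. Equivalently, it is a $d\times d$ matrix of rank at most $d'$. For data $Y\in\mathbb R^{d\times n}$ and training noise $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, the expected denoising loss has the form

$$\mathcal L_Y(\Phi)=\|\Phi Y-Y\|_{\mathrm F}^2+\rho\|\Phi\|_{\mathrm F}^2.\tag{3}$$

Expanding the objective in [1, equation (5)] gives $\rho=n\sigma^2$, whereas the proof in [1] uses $\rho=\sigma^2$. We allow any $\rho\ge\sigma^2$, which covers both.

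**Definition 3.1** (Self-consuming Reflow, after [1]). Fix $X_1=X\in\mathbb R^{d\times n}$. Round $j\ge1$ has two steps.

1. **Fit.** Let $\Phi_j=W_2^jW_1^j$ be a minimizer of $\mathcal L_{X_j}$ among matrices of rank at most $d'$.
2. **Generate.** Set $X_{j+1}=\Phi_j(X_j+E_j)$, where $E_j$ is independent of the past and has independent $\mathcal N(0,\hat\sigma^2/n)$ entries.

The random subspace data of [1] are covered by conditioning on $X$. The smaller noise variance $\hat\sigma^2/n^2$ used in [2] is covered by decreasing $\hat\sigma$.

### 3.2. Geometric Collapse in All Rounds

**Theorem 3.2** (Collapse of linear DAE Reflow). *Suppose that $\hat\sigma\le\sigma/15$. With probability at least $1-e^{-n}$, simultaneously for all $j\ge1$,*

$$\big\|W_2^jW_1^j\big\|^2\le\frac{\|X\|^2}{\sigma^2}\left(\frac{\|X\|^2}{\|X\|^2+\sigma^2}\right)^{j-1}.\tag{4}$$

Since $e^{-n}\le2je^{-n}$, this contains [1, Theorem 3.2], with universal constant $C=1/15$.

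*Remark 3.3* (Why the proof is short). Put

$$m=8n,\qquad V(Y)=\big(\mathbb E_v\|Yv\|^{2m}\big)^{1/m}.\tag{5}$$

For fixed $v$, the noise $E_jv$ is a single Gaussian vector, so no random matrix has to be analyzed. In $m$-th mean, the noise adds at most $34\hat\sigma^2$ to $V$, and the denoiser then multiplies the result by at most $\|\Phi_j\|^2$. The rest is a scalar computation.

### 3.3. The Cross Term in the Operator Norm

Take $\sigma=\rho=1$ and $d'=d$. The argument in [1, Appendix B.1] asserts that

$$\|X_{j+1}\|^2\le\|\Phi_j\|^2\big(\|X_j\|^2+L\big)\tag{6}$$

with probability at least $1-2e^{-n}$, where $L$ is a constant multiple of $\hat\sigma^2$. The following result is not needed for Theorem 3.2. It explains why a different argument is required.

**Proposition 3.4** (Failure of the operator-norm recursion). *Let $\sigma=\rho=1$ and $d'=d$.*

1. *Fix $n$, $\hat\sigma>0$ and $L>0$. As $\|X\|\to\infty$, inequality (6) fails at $j=1$ with probability at least $1/2-o(1)$.*
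2. *If $\varepsilon>0$ and $\|X\|\ge1/\varepsilon$, there are deterministic matrices $E_j$ of norm $\varepsilon$ for which $\|\Phi_j\|$ never decreases.*

For $L=1$ and $j=1$, inequality (6) is the second-round case of the induction claim [1, equation (12)]. That claim allows failure probability $4e^{-n}$, so it too is false in general for $n\ge3$. This regime occurs in the data model of [1] when $\sigma\to0$ with $\hat\sigma/\sigma$ fixed. Part 2 shows that a proof must use more about the noise than a fixed bound on its norm.

The last display of the argument in [1] asserts (4) without the square on the left, which is more than the theorem there states. This version can also be recovered.

**Corollary 3.5** (Unsquared bound). *Suppose that $\hat\sigma\le\sigma/800$, and let $J\ge1$. With probability at least $1-Je^{-n}$, the norm $\|W_2^jW_1^j\|$ is at most the right side of (4) for all $j\le J$.*

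## 4. Conclusion

Geometric collapse of the linear Reflow surrogate follows from one moment inequality and one stopping time. Averaging over the sphere gives a valid form of the additive recursion proposed in [1]. It also removes the need for random-matrix estimates and makes the probability bound independent of the number of rounds. We have not optimized the constant $1/15$.

## A. Related Work

### A.1. Proofs of Model Collapse

The model, the bound (4), and the plan of balancing ridge shrinkage against added noise are due to Zhu et al. [1, 2], who build on the linear DAE of Pretorius et al. [6]. Geometric collapse for repeatedly fitted Gaussians is studied by Bertrand et al. [7] and by Suresh et al. [8], the latter using martingales and moments. Those results concern a different recursion.

| | Argument in [1] | Appendix B.1 |
|---|---|---|
| Imported concentration theorem | [9, Theorem 4.6.1], proved by a net, Bernstein's inequality and a union bound | None |
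| One round | Inequality (6), false in general | Inequality (9), by integration by parts |
| All rounds | Induction and a union bound | One stopping time |
| Failure probability | $2je^{-n}$ | $e^{-n}$ |
| Noise constant | Unspecified | $1/15$ |

Table 1: Ingredients and guarantees of the two arguments.

### A.2. Smooth Substitutes for a Norm

The techniques used here have precedents, although the proof relies on no theorem from these papers. Comparing a maximum on the sphere with a moment of order proportional to the dimension, as in Step 2, appears in Barvinok [10, Section 3]. Step 3 is a Gaussian relative of the uniform smoothness inequalities that Huang et al. [11, Proposition 4.3] iterate for Schatten norms of random products.

Altschuler and Talwar [12] use a spherically averaged Lyapunov function, and Liu, Power and Chen [13] use spherical averaging to avoid nets. Step 4 is Ville's maximal argument [14], in the stopped form familiar from stochastic stability [15]. Chen, Maguluri and Zubeldia [16] combine that argument with a smoothed norm. Our contribution is the choice of (5) for this recursion and the resulting proof.

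## B. Proofs

### B.1. Proof of Theorem 3.2

Dividing the data and noise by $\sigma$, and $\rho$ by $\sigma^2$, leaves each $\Phi_j$ unchanged. So assume $\sigma=1$, $\rho\ge1$ and $\hat\sigma\le1/15$. If $X=0$, every $\Phi_j$ is zero. Otherwise put

$$\tau=\|X\|^2,\qquad q=\frac{\tau}{\tau+1},\qquad t_j=\tau q^{j-1}.$$

We must show that $\|\Phi_j\|^2\le t_j$. Let $m=8n$ and $V$ be as in (5).

**Step 1: the fitted map shrinks.** Let $A=X_jX_j^\top$, and let $Q$ be the orthogonal projection onto the range of $\Phi_j$. Every matrix $\Phi_j+QH$ has rank at most $d'$, so $Q$ annihilates the gradient $2(\Phi_j(A+\rho I)-A)$ of the loss. Hence $\Phi_j=QA(A+\rho I)^{-1}$, and

$$\operatorname{rank}\Phi_j\le n,\qquad\|\Phi_j\|\le\frac{\|X_j\|^2}{\|X_j\|^2+1}.\tag{7}$$

**Step 2: $V$ is close to the squared norm.** If $w$ is a top unit right singular vector of $Y$, then $\|Y\|\,|\langle w,v\rangle|\le\|Yv\|\le\|Y\|$. By (2) and $9e<25<(3/2)^8$,

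$$\mathbb E\langle w,v\rangle^{2m}\ge\prod_{i=1}^{m}\frac{i}{i+n}=\binom{9n}{n}^{-1}\ge(9e)^{-n}\ge(2/3)^m.$$

Therefore

$$\tfrac23\|Y\|^2\le V(Y)\le\|Y\|^2.\tag{8}$$

**Step 3: signal and noise add.** For fixed $Y\in\mathbb R^{d\times n}$ and fixed $B\in\mathbb R^{d\times d}$ of rank at most $n$, we claim that

$$M:=\big(\mathbb E\,V(B(Y+E_j))^m\big)^{1/m}\le\|B\|^2\big(V(Y)+34\hat\sigma^2\big).\tag{9}$$

We may assume $M>0$ and, by homogeneity, $\|B\|=1$. Put $g=BE_jv$ and $z=BYv+g$, so that $M^m=\mathbb E\|z\|^{2m}<\infty$. Given $v$, the vector $g$ is centered Gaussian with covariance $\Sigma=(\hat\sigma^2/n)BB^\top$. Thus $\operatorname{tr}\Sigma\le\hat\sigma^2$ and $(2m-2)\|\Sigma\|\le16\hat\sigma^2$. By (1) and then Hölder's inequality,

$$\begin{aligned}
M^m&=\mathbb E\big[\|z\|^{2m-2}\langle z,BYv\rangle\big]+\mathbb E\big[\|z\|^{2m-2}\langle z,g\rangle\big]\\
&=\mathbb E\big[\|z\|^{2m-2}\langle z,BYv\rangle\big]+\mathbb E\big[\|z\|^{2m-2}\operatorname{tr}\Sigma+(2m-2)\|z\|^{2m-4}z^\top\Sigma z\big]\\
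&\le M^{m-1/2}\,V(Y)^{1/2}+17\hat\sigma^2M^{m-1}.
\end{aligned}$$

So $M\le\sqrt{MV(Y)}+17\hat\sigma^2\le\frac12(M+V(Y))+17\hat\sigma^2$, which is (9).

**Step 4: stop at the first violation.** Let $x_j=V(X_j)$, and let $\mathbb E_j$ denote expectation given everything before $E_j$ is drawn. By (7) and (8), $\|\Phi_j\|\le x_j/(x_j+\frac23)$. Since $34\hat\sigma^2\le\frac16$ and $(x+\frac16)(x+\frac76)\le(x+\frac23)^2$, inequality (9) gives

$$\big(\mathbb E_j\,x_{j+1}^m\big)^{1/m}\le\frac{x_j^2\,(x_j+\frac16)}{(x_j+\frac23)^2}\le\frac{x_j}{x_j+\frac76}\,x_j.$$

Let $T$ be the first $j$ with $x_j>\frac76t_j$, or $\infty$ if there is none. For $j<T$ we have $x_j\le\frac76\tau$, so the right side above is at most $qx_j$. Thus $S_j=(x_j/t_j)^m$ satisfies $\mathbb E_jS_{j+1}\le S_j$ on $\{j<T\}$. For every $J$ it follows that

$$(7/6)^m\,\mathbb P(T\le J)\le\mathbb E\,S_{\min(T,J)}\le S_1\le1.$$

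Hence $\mathbb P(T<\infty)\le(6/7)^{8n}\le e^{-n}$. On $\{T=\infty\}$, inequalities (8) and (7), with $s^2/(s^2+1)\le s/2$, give for all $j$

$$\|X_j\|^2\le\tfrac32x_j\le\tfrac74t_j,\qquad\|\Phi_j\|^2\le\tfrac14\|X_j\|^2\le t_j.\tag{10}$$

This proves the theorem. ∎

### B.2. Proof of Proposition 3.4

Here the minimization is unconstrained, so $\Phi_j=X_jX_j^\top(X_jX_j^\top+I)^{-1}$. Let $s=\|X_j\|$, with corresponding unit left and right singular vectors $u$ and $w$. Then $\|\Phi_j\|=s^2/(s^2+1)$ and

$$\|X_{j+1}\|\ge|u^\top X_{j+1}w|=\|\Phi_j\|\,|s+\xi|,\qquad\xi=u^\top E_jw.$$

For part 1, take $j=1$. Inequality (6) fails whenever $\xi>L/(2s)$. Since $\xi\sim\mathcal N(0,\hat\sigma^2/n)$, the probability of this event tends to $1/2$ as $s\to\infty$.

For part 2, choose $E_j=\varepsilon uw^\top$ in each round. If $s\ge1/\varepsilon$, then $\|X_{j+1}\|\ge s^2(s+\varepsilon)/(s^2+1)\ge s$. By induction $\|X_j\|$ is nondecreasing, and hence so is $\|\Phi_j\|$. ∎

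### B.3. Proof of Corollary 3.5

Keep the normalization of Appendix B.1. Apply (9) conditionally with $Y=0$ and $B=\Phi_j$. By Markov's inequality and (8), outside an event of probability at most $(6/7)^m\le e^{-n}$,

$$\|\Phi_jE_j\|^2\le\tfrac32\cdot\tfrac76\cdot34\hat\sigma^2\|\Phi_j\|^2\le\big(\|\Phi_j\|/100\big)^2.$$

With probability at least $1-Je^{-n}$, this holds for all $j<J$, and (10) holds as well. On that event, for $j<J$ and $s=\|X_j\|$,

$$\|X_{j+1}\|\le\frac{s^2(s+0.01)}{s^2+1}\le0.51\,s^2\le0.51\cdot\tfrac74\,t_j.$$

Thus $\|X_{j+1}\|^2\le\frac45t_j^2$. Using (7), $t_j^2+\frac54\ge t_j+1$ and $t_j\le\tau$, we obtain

$$\|\Phi_{j+1}\|\le\frac{t_j^2}{t_j^2+\frac54}\le\frac{t_j^2}{t_j+1}\le qt_j=t_{j+1}.$$

Finally, $\|\Phi_1\|\le t_1$ by (7). ∎
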